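\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}[1]{\langle #1\rangle}

\begin{document}
\title{\bf How far can the Neymanian covariance matrix be improved in $2^K$ factorial designs with binary outcomes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With binary outcomes, the Neymanian variance estimator of a factorial effect can be reduced by a term that depends only on the margins \citep{Lu18}. Joint inference on $m$ effects uses a covariance matrix, and we ask how large a positive semidefinite matrix can be subtracted from it. For fixed $m$ and margins bounded away from zero and one, the largest possible gain has order $2^{-2Km}$ at the most favorable margins and order $2^{-Km(m+1)}$ at typical margins. For every family of effects, the typical gain is $M^{-(1+o(1))(m+1)}$ as $K\to\infty$, where $M$ counts the possible values of the vector of individual effects. For the family of all factorial effects this is $2^{-(1+o(1))4^K}$.
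\end{abstract}

\section{Introduction}

A factorial experiment is run in order to learn about several effects at once. Under the potential outcomes framework \citep{Neyman,Rubin}, \citet{DPR} developed randomization-based inference for $2^K$ designs, and Wald tests and confidence ellipsoids for a group of effects rest on their Neymanian covariance estimator \citep{Lu16,LiDing}. This estimator is conservative. Its bias is proportional to the covariance matrix of the individual effects, which no experiment reveals.

For a single effect, part of the bias can be removed by partial identification. This was done for two treatments by \citet{Robins}, \citet{AGL} and \citet{DD}, for $2^2$ designs with binary outcomes by \citet{Lu17}, and for $2^K$ designs by \citet{Lu18}, whose correction can be as large as $4^{-K}$. More recently, \citet{GGQ} obtained the sharp bound for any given contrast from a multi-marginal transport problem, and \citet{HMS} characterized the admissible quadratic variance bounds for a scalar estimator. These results treat one linear combination of effects at a time. An improved covariance estimator needs one matrix that is valid for all linear combinations, and we are not aware of earlier work on whether binary margins allow such a matrix or how large it can be.

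We answer both questions. At almost all margins a positive definite correction exists. Its size, however, is governed by Diophantine approximation. A linear combination of effects with suitable large integer weights can be made nearly constant across units if its mean is nearly an integer, and each such combination restricts the correction. We find the exact order of the largest correction when the number of effects is fixed (Theorem~\ref{thm:1}), and its exact exponent at typical margins for every family of effects (Theorem~\ref{thm:2}).

Making a sum constant under prescribed margins is the problem of joint mixability \citep{WW}. The nearest geometric results known to us are those of \citet{AV}, on how close a vertex of the $n$-cube can be to a hyperplane spanned by other vertices, and of \citet{Zuev}, who showed that there are $2^{(1+o(1))n^2}$ threshold functions. Neither produces distributions with prescribed margins. Our proofs borrow the absorbing method from combinatorics, the second moment argument of metric Diophantine approximation \citep{Sprindzuk}, and the pairwise independence of random subset sums \citep{ER,CW}.

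Section~\ref{sec:review} reviews the framework and states the question. Section~\ref{sec:theory} proves five lemmas and the two theorems. Section~\ref{sec:end} discusses their scope.

\section{Neymanian inference for several factorial effects}\label{sec:review}

\subsection{Factorial designs}

Let $J=2^K$. The treatment combinations $z_1,\ldots,z_J$ are the elements of the group $\{-1,1\}^K$. The columns of the model matrix are the characters of this group, that is, the products of subsets of the $K$ factor levels. Each of the $J-1$ non-constant columns defines a main effect or an interaction.

Fix any $m\ge2$ of the non-constant columns and label them $h_1,\ldots,h_m$. Let $A$ be the $m\times J$ matrix with rows $h_l'$, so that $AA'=JI_m$. We write $e_l$ for a standard basis vector and $\dist t$ for the distance from $t$ to the nearest integer. A set of treatment combinations used as a subscript selects the corresponding entries or columns.

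\subsection{Potential outcomes and factorial effects}

Unit $i=1,\ldots,N$ has potential outcomes $Y_i=\{Y_i(z_1),\ldots,Y_i(z_J)\}'\in\{0,1\}^J$. The margins are $p=N^{-1}\sum_iY_i$, and the individual and population effects are
\[
\tau_i=2J^{-1}AY_i,\qquad \bar\tau=2J^{-1}Ap .
\]
Let $\mathcal X=\{Ay:y\in\{0,1\}^J\}$ and $M=|\mathcal X|$. Thus $M$ is the number of possible values of $\tau_i$. Since $A$ has rank $m$ and $\mathcal X\subset\Z^m\cap[-J/2,J/2]^m$,
\begin{equation}\label{eq:M}
2^m\le M\le(J+1)^m .
\end{equation}

A \emph{coupling} of a point $p$ of the unit cube is a random binary vector $Y$ with $\E Y=p$. We will use a standard rounding fact: for any real vector $c$, there is a coupling of $p$ with
\begin{equation}\label{eq:round}
|c'(Y-p)|\le\|c\|_\infty\quad\text{almost surely.}
\end{equation}
Indeed, $p$ is a mixture of vertices of the section $\{x:c'x=c'p\}$ of the cube. Each such vertex has at most one fractional entry, which we round at random.

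\subsection{Neymanian inference}

Assign $n_j\ge2$ units to $z_j$ completely at random, let $\hat p_j$ be their observed success rate, and put $\hat{\bar\tau}=2J^{-1}A\hat p$. The Neymanian covariance estimator is
\[
\widehat\Cov_{\rm Ney}=4J^{-2}A\,\mathrm{diag}\left\{\frac{\hat p_j(1-\hat p_j)}{n_j-1}\right\}A'.
\]
Its bias is \citep{DPR,Lu16}
\[
\E\,\widehat\Cov_{\rm Ney}-\Cov(\hat{\bar\tau})=\frac{4J^{-2}\,\Cov(AY)}{N-1},
\]
where $Y$ is the vector of potential outcomes of a unit drawn uniformly at random.

Call a symmetric matrix $B$ a \emph{correction} at $p$ if
\begin{equation}\label{eq:B}
0\preceq B\preceq4J^{-2}\,\Cov(AY)\quad\text{for every coupling $Y$ of $p$},
\end{equation}
where $\preceq$ is the positive semidefinite order. For rational $p$, the couplings that come from finite populations are dense among all couplings. So \eqref{eq:B} says exactly that subtracting $B/(N-1)$ never increases a variance estimate and keeps the estimator conservative for all populations with margins $p$. For a single effect, \citet{Lu18} gave the correction
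\begin{equation}\label{eq:Lu}
\max\{2J^{-1}|\bar\tau_l|-\bar\tau_l^2,\,0\}.
\end{equation}

Our question is the size of
\[
\beta(p)=\max\{\lambda_{\max}(B):B\text{ is a correction at }p\},
\]
the largest gain that any correction achieves in any direction. The independent coupling shows that $\beta(p)\le1/J$. Fix $\delta\in(0,1/6]$ from now on. In a balanced design with $p\in[\delta,1-\delta]^J$, the eigenvalues of $(N-1)\E\,\widehat\Cov_{\rm Ney}$ lie in $[4\delta(1-\delta),1]$. Up to a constant, $\beta(p)$ is then also the largest relative gain.

Individual effects are multiples of $2/J$, so we define \emph{typical margins} by placing the population effects at random relative to this grid. For an arbitrary $p^0\in[3\delta,1-3\delta]^J$, let
\begin{equation}\label{eq:typ}
p=p^0+J^{-1}A'\theta,\qquad\theta\text{ uniform on }[-1/2,1/2]^m .
\end{equation}
This adds $2\theta/J$ to $\bar\tau$ and leaves the other factorial effects unchanged. If $m\le\delta J$, then always $\|p-p^0\|_\infty\le\delta/2$. For any $m$, Hoeffding's inequality gives
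\begin{equation}\label{eq:hoef}
\Pr(\|p-p^0\|_\infty>\delta/2)\le2J\exp(-\delta^2J/2).
\end{equation}
We set $\beta(p)=0$ outside the unit cube.

\section{The largest improvement of the Neymanian covariance estimator}\label{sec:theory}

To bound $\beta$ from above, we construct couplings under which a linear combination $c'Y$ is nearly constant. Call a set $T$ of indices an \emph{absorber} for a nonzero integer vector $c$ if every integer $u$ with $|u|\le\|c\|_\infty$ is the sum of $c_j$ over some subset of $T$. Let $\rho=\lceil20/\delta\rceil$.

\begin{lemma}\label{lem:abs}
Let $I$ be a finite set, let $c\in\Z^I$ have $\rho$ disjoint absorbers, and let $p\in[\delta,1-\delta]^I$. If $Z$ is an integer-valued random variable with $\E Z=c'p$ and $|Z-c'p|\le\delta\|c\|_1/2$, then there is a coupling $Y$ of $p$ with $c'Y=Z$. In particular, some coupling has $\Var(c'Y)\le\dist{c'p}$.
\end{lemma}

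\begin{proof}
For each value $t$ of $Z$, put $v_t=p+(t-c'p)\,\sgn(c)/\|c\|_1$. Then $v_t\in[\delta/2,1-\delta/2]^I$, $c'v_t=t$ and $\E v_Z=p$. We can draw $Y$ conditionally on $Z$ once we know that $v_t$ is in the convex hull of $\{y\in\{0,1\}^I:c'y=t\}$. By separation, it suffices to find, for each $w\in\mathbb R^I$, such a $y$ with $w'y\ge w'v_t$.

Adding a multiple of $c$ to $w$ does not affect this task, so assume that no such addition decreases $\|w\|_1$. The subgradient condition gives $\sigma\in[-1,1]^I$ with $c'\sigma=0$ and $w'\sigma=\|w\|_1$. By averaging, one of the absorbers $T$ has
\[
\|w_T\|_1\le2\|w\|_1/\rho,\qquad\|c_T\|_1\le2\|c\|_1/\rho .
\]
Start from $v_t+\delta\sigma/4$ and set its entries in $T$ to zero. Restore the $c$-value $t$ by adding $\lambda\,\sgn(c)$ outside $T$. This needs $|\lambda|\le2/(\rho-2)\le\delta/8$, so the point stays in the cube. By \eqref{eq:round}, we can round the entries outside $T$ without decreasing the $w$-value, while changing the $c$-value by at most $\|c\|_\infty$. Finally, choose binary entries in $T$ that make the $c$-value exactly $t$. The resulting $y$ satisfies
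\[
w'y\ge w'v_t+(\delta/4-\delta/8-2/\rho)\|w\|_1\ge w'v_t .
\]
For the last claim, note that $\|c\|_1\ge\rho$, so $Z$ may be supported on $\{\lfloor c'p\rfloor,\lceil c'p\rceil\}$.
\end{proof}

Absorbers come from regular fractions of the design. Call an integer vector $b$ \emph{$s$-complete} if its entries have an odd sum and every integer $u$ with $|u|\le2\|b\|_1$ equals $b'\xi$ for an integer vector $\xi$ with $\|\xi\|_1\le s$.

\begin{lemma}\label{lem:block}
For any $k$ factorial effects $h_1,\ldots,h_k$, the treatment combinations split into blocks of a common size $D$, with $2\le D\le k(k+1)$, such that the following holds. If $b\in\Z^k$ is $s$-complete, then any union of $s+1$ blocks is an absorber for $c=\sum_lb_lh_l$. Moreover,
\begin{equation}\label{eq:M2}
M\ge\{J/(2m^3)\}^m .
\end{equation}
\end{lemma}

\begin{proof}
Choose $d$ with $\binom{k+1}2<2^d\le k(k+1)$. Two distinct characters agree at $d$ independent uniform group elements with probability $2^{-d}$. Hence there is a subgroup of order $D\le2^d$ on which the constant character and $h_1,\ldots,h_k$ are all distinct. Take its cosets as blocks. These $k+1$ characters are orthogonal on every block. Therefore, over the half of a block where $h_l=\pm1$, the character $h_l$ sums to $\pm D/2$ and the other $k-1$ effects sum to zero.

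All $c_j$ are odd and $D$ is a power of two. Thus the subset sums of $c$ in one block cover all residues modulo $D$, because each new term enlarges the set of residues until it is full. Given an integer $u$ with $|u|\le\|c\|_\infty\le\|b\|_1$, choose a subset of the first block with sum $u_0\equiv u\pmod D$. As $c$ sums to zero on the block, $|u_0|\le D\|b\|_1/2$. So $2(u-u_0)/D=b'\xi$ with $\|\xi\|_1\le s$. For each $l$, take $|\xi_l|$ half-blocks on which $h_l=\sgn(\xi_l)$, each from a fresh block. Together they contribute $u-u_0$.

With $k=m$, the same half-blocks show that $D\xi/2\in\mathcal X$ for every integer vector with $\|\xi\|_\infty\le J/(mD)$. This gives \eqref{eq:M2}.
\end{proof}

\begin{lemma}\label{lem:count}
Let $r$ be a positive integer and $G=r^{m-1}$. For each $l$ there are at least $G^m$ pairwise linearly independent vectors $b\in\Z^m$ that are $2400m^3r$-complete and satisfy $b_l\ge4mG$ and $\sum_{l'\ne l}|b_{l'}|\le b_l/2$.
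\end{lemma}

\begin{proof}
Take $l=1$, $n=m-1$ and $Q=4mG$. Consider the $QG^n/2$ vectors $b=(q,g)$ with $q$ odd, $Q<q<2Q$, and $g\in\{2,4,\ldots,2G\}^n$. They have odd sums and satisfy both inequalities. We discard two groups of them.

First discard those with $\gcd(q,g_1)>1$. An odd $d\le G$ divides at most $G/d$ values of $g_1$ and at most $Q/(2d)+1\le5Q/(8d)$ values of $q$. The discarded fraction is at most $\frac54\sum_{d\ge3,\ d\text{ odd}}d^{-2}<1/3$.

Next, let $\Lambda=\{\xi\in\Z^n:g'\xi\equiv0\bmod q\}$, whose dual lattice is $\Z^n+\Z g/q$. Discard $b$ if the dual has a nonzero vector of length less than $\sigma=(12Q)^{-1/n}/(24m)$. In that case $kg\equiv v\pmod q$ for some $1\le k<q$ and some integer vector $v$ with $0<\|v\|_\infty<\sigma q$. Fix $q$ and $k$, and put $d=\gcd(k,q)$. Then $v\in d\Z^n$, which forces $d<\sigma q$ and leaves at most $(3\sigma q/d)^n$ choices of $v$. Each comes from at most $d^n$ vectors $g$. So we discard at most $Q^2(6\sigma Q)^n$ vectors, a fraction $2Q(24m\sigma)^n=1/6$.

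At least $QG^n/4\ge G^m$ vectors remain. They are primitive with positive entries, hence pairwise linearly independent. By the transference theorem of \citet{Ban}, the covering radius of an $n$-dimensional lattice times the length of a shortest nonzero dual vector is at most $n/2$. Thus every coset of $\Lambda$ in $\Z^n$ contains a vector $\xi$ with
\[
\|\xi\|_1\le n^{3/2}/(2\sigma)\le1152m^3r,
\]
where we used $(48m)^{1/n}\le96$. Given $|u|\le2\|b\|_1\le3q$, choose such a $\xi$ with $g'\xi\equiv u\pmod q$. Then $u=q\xi_0+g'\xi$ with $|\xi_0|\le3+\|\xi\|_1$, which proves completeness.
\end{proof}

We now construct corrections. Let $Q_0=m^{m/2}J^{m-1}$. By Cramer's rule and Hadamard's inequality, every hyperplane spanned by points of $\mathcal X$ has an equation $b'x=t$ with integer coefficients and $0<\|b\|_\infty\le Q_0$. Choose one such $b$ for each hyperplane, and let $\mathcal B$ be the set of chosen vectors. Then
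\begin{equation}\label{eq:normals}
|\mathcal B|\le\min\{M^m,(3Q_0)^m\}.
\end{equation}

\begin{lemma}\label{lem:low}
(a) At every $p\in[0,1]^J$, the matrix $2(mJQ_0)^{-2}\min_{b\in\mathcal B}\dist{b'Ap}\,I_m$ is a correction.

(b) At the margins $p^*=(1/2,\ldots,1/2)'+h_1/(2JQ_0)$, the matrix $(JQ_0)^{-2}e_1e_1'$ is a correction.
\end{lemma}

\begin{proof}
Put $\mu=Ap$. The distributions on $\mathcal X$ with mean $\mu$ form a polytope on which the covariance matrix is linear. It therefore suffices to consider a vector $X$ whose distribution is an extreme point. Its support is affinely independent, and we extend it to an affine basis $x_0,\ldots,x_m\in\mathcal X$. The barycentric coordinates have the form
\[
w_i(x)=(b_i'x-t_i)/k_i,\qquad b_i\in\mathcal B,\quad t_i,k_i\in\Z,\quad k_i\ne0,
\]
and $\Pr(X=x_i)=w_i(\mu)$.

For (a), we may assume $\eta=\min_{b\in\mathcal B}\dist{b'\mu}>0$. Then $\|\nabla w_i\|_2^2/w_i(\mu)\le mQ_0^2/\eta$. Every $u\in\mathbb R^m$ satisfies $u=\sum_i\{u'(x_i-\mu)\}\nabla w_i$. By the Cauchy--Schwarz inequality,
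\[
\|u\|_2^2\le\Var(u'X)\sum_{i=0}^m\frac{\|\nabla w_i\|_2^2}{w_i(\mu)}\le\frac{2m^2Q_0^2}{\eta}\Var(u'X),
\]
which gives (a).

For (b), we have $\mu=e_1/(2Q_0)$. The affine function $\lambda\mapsto w_i(\lambda e_1)$ is non-negative at $1/(2Q_0)$. Either it is constant, or its zero $t_i/b_{i1}$ lies outside $(0,1/Q_0)$. Hence it is non-negative on $[0,1/Q_0]$. So the distribution of $X$ is an equal mixture of two distributions with means $0$ and $e_1/Q_0$, and $\Cov(X)\succeq e_1e_1'/(4Q_0^2)$.
\end{proof}

When $m$ is large, the design is too small to hold the absorbers required by Lemma~\ref{lem:count}. We then start from a sparse complete vector and perturb it by a rational vector whose denominator is nearly as large as $M$. The coupling uses only those outcome vectors on which the perturbed combination is an integer.

\begin{lemma}\label{lem:large}
Fix $\epsilon\in(0,1/10)$. Let $m\ge J^\epsilon$, $\bar p\in[2\delta,1-2\delta]^J$ and $p=\bar p+J^{-4}A'\theta$, with $\theta$ uniform on $[-1/2,1/2]^m$. If $K\ge K_0(\delta,\epsilon)$, then $\beta(p)\le M^{-(1-2\epsilon)m}$ with probability at least $1-J^{-2}$.
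\end{lemma}

\begin{proof}
All estimates are for large $K$ and are uniform once $\delta$ and $\epsilon$ are fixed. Note that $\|p-\bar p\|_\infty\le J^{-3}$. Let $r$ be the power of two in $[J^{\epsilon/2},2J^{\epsilon/2})$, and let $d=1+\lceil26/\epsilon\rceil$, so that $r^{d-1}\ge J^{13}$. By \eqref{eq:M}, every factor of the form $J^{O(r)}$ is $M^{o(1)}$. None of the sets chosen in Steps 1--4 depends on $\theta$.

\emph{Step 1: anchors.} Split the treatment combinations into $K$ parts of size at least $\lfloor J/K\rfloor$. This writes $\mathcal X$ as a sumset $X_1+\cdots+X_K$. For finite nonempty subsets of an abelian group, \citet{GMR} proved
\[
|X_1+\cdots+X_K|^{K-1}\le\prod_{i=1}^K\Big|\sum_{i'\ne i}X_{i'}\Big|.
\]
Hence for some part $U$ there are at least $M^{1-1/K}$ binary vectors $y$ with $y_U=0$ and distinct values $Ay$. Let $1_U$ be the indicator vector of $U$. For each such $y$, Bessel's inequality gives
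\[
\sum_{l=1}^m\big[\{h_l'(y-\bar p)\}^2+(h_l'1_U)^2\big]\le2J^2 .
\]
After relabelling the effects, at least $M^{1-1/K}/m$ of these vectors therefore satisfy
\begin{equation}\label{eq:bal}
|h_1'(y-\bar p)|\le J\sqrt{2/m},\qquad|h_1'1_U|\le J\sqrt{2/m}.
\end{equation}

For each $l\ne1$, let $a^{(l)}\in\Z^m$ have the entry $r^d$ in position $1$, the entries $r^{d-1},\ldots,r,1$ in $d$ positions other than $1$ and $l$, and zeros elsewhere. Call the vectors $a^{(l)}$ and $a^{(l)}+r^{d-1}e_l$ \emph{anchors}. Fix an anchor $a$ until Step 7, and put $g=A'a$ and $R=\|g\|_\infty$.

Since $\|a-r^de_1\|_1\le3r^{d-1}$, the entries of $g$ have the same signs as those of $h_1$ and have absolute values in $[R/2,R]$. Expansion in base $r$ shows that $a$ is $(d+1)r$-complete. Lemma~\ref{lem:block}, applied to the at most $d+2$ effects in the support of $a$, gives $\rho$ disjoint absorbers for $g$ whose union $I$ has $r\le|I|=O(r)$. Let $F$ be the complement of $I$, and put $\phi(y)=g_F'(y-\bar p_F)$ for $y\in\mathbb R^F$.

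\emph{Step 2: many outcome vectors with small $\phi$.} The vectors in \eqref{eq:bal} have $|\phi(y_F)|=O(RJ^{1-\epsilon/2})$. Also, $U\cap F$ contains at least $J/(3K)$ indices with $g_j>0$ and at least $J/(3K)$ with $g_j<0$. Switching on an initial segment of one of these two lists achieves $|\phi(y_F)|\le R$. Keep the vectors with the most common combination of segment and restriction to $I$, and restrict them to $F$. This loses a factor of at most $(J+1)2^{|I|}$. We obtain $\mathcal Y\subset\{0,1\}^F$ with
\[
|\mathcal Y|\ge M^{1-o(1)},\qquad A_F\text{ injective on }\mathcal Y,\qquad|\phi|\le R\text{ on }\mathcal Y .
\]

For $j\in F$ and $s\in\{0,1\}$, let $y^{js}$ be $y$ with entry $j$ set to $s$. Let $\bar y^{js}$ be the average of $y^{js}$ over $\mathcal Y$, and let $w$ be the average of the $2|F|$ points $\bar y^{js}$. Then $|\phi(y^{js})|\le2R$ for $y\in\mathcal Y$, and $|\phi(w)|\le2R$. Since $\bar y^{j1}-\bar y^{j0}=e_j$,
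\begin{equation}\label{eq:cube}
w+[-1/(2J),1/(2J)]^F\subset\mathrm{conv}\{\bar y^{js}:j\in F,\ s=0,1\}.
\end{equation}

\emph{Step 3: a few vectors that adjust the mean.} Put $p^+=(\bar p_F-\delta w)/(1-\delta)$. Then $p^+\in[\delta,1-\delta]^F$ and $|\phi(p^+)|\le R$. Let $f_0=0$. For $i=1,\ldots,2K$, apply \eqref{eq:round} with the vector $g_F$ to the point $p^+-2f_{i-1}$, and draw $\lceil4K/\delta^2\rceil$ independent samples. By Hoeffding's inequality, for some realization their average is
\[
u_i=p^+-2f_{i-1}+f_i,\qquad\|f_i\|_\infty\le\delta/2,\quad|g_F'f_i|\le R .
\]
In particular, the next point $p^+-2f_i$ is again in the cube. The set $\mathcal P$ of all samples has size $O(K^2)$, and $|\phi|\le4R$ on $\mathcal P$. The sum $\sum_i2^{-i}(u_i-p^+)$ telescopes to $2^{-2K}f_{2K}$. Hence some $u\in\mathrm{conv}\,\mathcal P$ has $\|u-p^+\|_\infty\le J^{-2}$, and for every $\theta$,
\begin{equation}\label{eq:steer}
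\|p_F-(1-\delta)u-\delta w\|_\infty\le2J^{-2}.
\end{equation}

\emph{Step 4: a random congruence.} Let $\mathcal N\subset\Z^m$ consist of $e_1$, the columns of $A_I$, and the vectors $A_Fy$ with $y\in\mathcal P$. Its size is $k=O(r)$. Choose a prime $q\in[M^{1-\epsilon},2M^{1-\epsilon}]$. Let $V$ be the span of $\mathcal N$ in $\mathbb F_q^m$, and let $k_0\le k$ be its dimension. For $\gamma\in V^\perp$ put
\[
\mathcal S(\gamma)=\{y\in\{0,1\}^F:|\phi(y)|\le4R,\ \gamma'A_Fy\equiv0\bmod q\},
\]
which contains $\mathcal P$. Call $\gamma$ \emph{good} if $\mathrm{conv}\,\mathcal S(\gamma)$ comes within $1/(4J)$ of every $\bar y^{js}$ in the sup norm. For good $\gamma$, comparing support functions in \eqref{eq:cube} shows that this hull contains $w+[-1/(4J),1/(4J)]^F$. It also contains $u$, so \eqref{eq:steer} gives
\begin{equation}\label{eq:hull}
p_F\in\mathrm{conv}\,\mathcal S(\gamma)\quad\text{for every }\theta .
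\end{equation}

We claim that a uniform $\gamma\in V^\perp$ is good with probability at least $1-M^{-\epsilon/2}$. Fix $j$ and $s$. The map $x(y)=A_Fy^{js}$ from $\mathcal Y$ to $\mathcal X$ is at most two-to-one. Distinct points of $\mathcal X$ are distinct modulo $q$, and a point of a subspace of dimension at most $k+1$ is determined by $k+1$ suitable coordinates. So such a subspace contains $x(y)$ for at most $\Delta=2(J+1)^{k+1}=M^{o(1)}$ vectors $y$.

Let $\mathcal Y_1=\{y\in\mathcal Y:x(y)\notin V\}$. For $y\in\mathcal Y_1$, the indicator $\chi_y$ of the event $\gamma'x(y)\equiv0$ has mean $1/q$ and is uncorrelated with all but $\Delta$ of the others. For any $\psi:\mathcal Y_1\to[0,1]$, Chebyshev's inequality gives
\[
\Pr\Big\{\Big|\sum_{y\in\mathcal Y_1}\psi(y)(q\chi_y-1)\Big|>J^{-2}|\mathcal Y_1|\Big\}\le\frac{J^4\Delta q}{|\mathcal Y_1|}\le M^{-\epsilon+o(1)} .
\]
Apply this to $\psi=1$ and to each coordinate of $y^{js}$. Outside these events, the average of the points $y^{js}$ with $\chi_y=1$ is within $O(J^{-2})$ of $\bar y^{js}$, and all these points lie in $\mathcal S(\gamma)$. A union bound over $O(J^2)$ events proves the claim.

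Now represent the elements of $V^\perp$ in $\{0,\ldots,q-1\}^m$. For $x\in\mathcal N$, the number $\gamma'x/q$ is an integer in $[-J^2,J^2]$. So a fraction at least $(2J^2+1)^{-k}=M^{-o(1)}$ of the representatives share all $k$ of these integers. Subtract one of them from each, and delete the differences that are not good modulo $q$. This leaves a set $\mathcal G$ of integer vectors in $(-q,q)^m$ that are distinct and good modulo $q$ and are orthogonal to $\mathcal N$ over $\Z$, with
\[
|\mathcal G|\ge q^{m-k_0}M^{-o(1)} .
\]
Call two members of $\mathcal G$ \emph{close} if their sup distance is at most $qJ^{-3}$. Members of $\mathcal G$ are determined by a fixed set of $m-k_0$ coordinates. Hence the fraction of ordered pairs that are close is at most $(3J^{-3})^{m-k_0}M^{o(1)}\le J^{-2m}$.

\emph{Step 5: nearly constant combinations.} For $\gamma\in\mathcal G$ put $b_\gamma=a+J^{10}\gamma/q$ and $c=A'b_\gamma$. Then $c_I=g_I$ and $\|c-g\|_\infty\le J^{11}$. By \eqref{eq:hull}, there is a coupling $Y_F$ of $p_F$ supported on $\mathcal S(\gamma)$. The variable $c_F'Y_F$ is integer-valued, and its range has length at most $8R+J^{12}\le9R$.

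Let $Z_0$ be an independent variable on $\{\lfloor c'p\rfloor,\lceil c'p\rceil\}$ with mean $c'p$, and put $Z=Z_0-c_F'Y_F$. Then $\E Z=g_I'p_I$ and $|Z-\E Z|\le10R\le\delta\|g_I\|_1/2$, because $\|g_I\|_1\ge rR/2$. Lemma~\ref{lem:abs} extends $Y_F$ to a coupling $Y$ of $p$ with $c'Y=Z_0$. Therefore every correction $B$ at $p$ satisfies
\begin{equation}\label{eq:small}
b_\gamma'Bb_\gamma\le4J^{-2}\Var(Z_0)\le\dist{b_\gamma'Ap}.
\end{equation}

\emph{Step 6: a second moment.} Let $\eta=M^{-(1-2\epsilon)m}$, and let $E_\gamma$ be the event $\dist{b_\gamma'Ap}\le\eta$. We have $Ap=A\bar p+J^{-3}\theta$. The first entry of every $b_\gamma$ is $r^d$, which is a multiple of $J^3$. So $b_\gamma'Ap$ is uniform modulo one given $\theta_2,\ldots,\theta_m$, and $\Pr(E_\gamma)=2\eta$.

For $\tilde\gamma\ne\gamma$, the difference $(b_{\tilde\gamma}-b_\gamma)'Ap$ depends only on $\theta_2,\ldots,\theta_m$. One of its independent summands is uniform on an interval of length $\ell=J^7\|\tilde\gamma-\gamma\|_\infty/q$, so its density modulo one is at most $1+1/\ell$. Hence
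\[
\Pr(E_\gamma\cap E_{\tilde\gamma})\le(2\eta)^2(1+1/\ell).
\]
Here $1/\ell\le q$ always, and $1/\ell\le J^{-4}$ unless the pair is close. By Chebyshev's inequality and \eqref{eq:M}, the probability that no $E_\gamma$ occurs is at most
\[
(2\eta|\mathcal G|)^{-1}+J^{-4}+qJ^{-2m}\le3J^{-4}.
\]

\emph{Step 7: all directions.} There are fewer than $2m$ anchors, so with probability at least $1-J^{-2}$ some $E_\gamma$ occurs for each of them. On this event let $B$ be any correction, and write $\|x\|_B=(x'Bx)^{1/2}$ and $\nu=\max_l\|e_l\|_B$. By \eqref{eq:small} and $\|b_\gamma-a\|_1\le J^{11}$, every anchor has $\|a\|_B\le\sqrt\eta+J^{11}\nu$. Consequently
\[
r^{d-1}\|e_l\|_B\le2\sqrt\eta+2J^{11}\nu\quad(l\ne1),\qquad
r^d\|e_1\|_B\le\sqrt\eta+(J^{11}+3r^{d-1})\nu .
\]
It follows that $\nu\le2J^{-13}\sqrt\eta+\nu/2$, and so $\lambda_{\max}(B)\le m\nu^2\le\eta$.
\end{proof}

Lemmas~\ref{lem:abs}--\ref{lem:low} determine the order of $\beta$ for any fixed number of effects.

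\begin{theorem}\label{thm:1}
Consider any family of $m$ factorial effects with $2\le m\le\delta J$, and let $\omega=10^6m^5/\delta$.

(i) At the most favorable margins,
\[
(\omega J)^{-2m}\le\sup_{p\in[\delta,1-\delta]^J}\beta(p)\le(\omega/J)^{2m}.
\]

(ii) For $\alpha\in(0,1/2)$, the typical margins \eqref{eq:typ} satisfy, with probability at least $1-2\alpha$,
\[
\alpha\,(\omega J)^{-m(m+1)}\le\beta(p)\le\alpha^{-1}(\omega/J)^{m(m+1)}.
\]
\end{theorem}

\begin{proof}
The lower bound in (i) follows from Lemma~\ref{lem:low}(b). Under \eqref{eq:typ} we have $Ap=Ap^0+\theta$, so $b'Ap$ is uniform modulo one for every nonzero integer vector $b$. Lemma~\ref{lem:low}(a) and a union bound show that, for any $m$, outside an event of probability $\alpha$,
\begin{equation}\label{eq:lower}
\beta(p)\ge\frac{\alpha}{(mJQ_0)^2|\mathcal B|}\quad\text{whenever }p\in[0,1]^J .
\end{equation}
By \eqref{eq:normals}, the denominator is at most $(3mJ)^{m(m+1)}$. This gives the lower bound in (ii).

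The upper bounds are trivial if $J\le\omega$. Otherwise, put $r=\lceil J/\omega\rceil$ and $G=r^{m-1}$. Then $\rho(2400m^3r+1)\,m(m+1)\le J$. By Lemma~\ref{lem:block}, $A'b$ has $\rho$ disjoint absorbers for each vector $b$ of Lemma~\ref{lem:count}. By Lemma~\ref{lem:abs}, every correction at $p\in[\delta,1-\delta]^J$ satisfies $b'Bb\le4J^{-2}\dist{b'Ap}$ for all these vectors.

Suppose that, for each $l$, one of the vectors belonging to $l$ has $\dist{b'Ap}\le\eta$. Choose $l$ attaining $\nu=\max_l\|e_l\|_B$. The corresponding $b$ has $\|b\|_B\ge b_l\nu/2\ge2mG\nu$. Hence
\begin{equation}\label{eq:upper}
\lambda_{\max}(B)\le m\nu^2\le\frac{\eta}{mJ^2G^2}.
\end{equation}
We may always take $\eta=1/2$, so $\beta(p)\le r^{-2m}$. This proves (i).

For (ii), take $\eta=\min\{1/2,\,m/(\alpha G^m)\}$. For linearly independent integer vectors $b$ and $\tilde b$, the pair $(b'\theta,\tilde b'\theta)$ is uniform on the two-dimensional torus. So for each $l$ the events $\dist{b'Ap}\le\eta$ are pairwise independent, each with probability $2\eta$. By Chebyshev's inequality, the probability that none occurs is at most $(1-2\eta)/(2\eta G^m)\le\alpha/m$. Thus \eqref{eq:upper} holds with probability at least $1-\alpha$, and it gives $\beta(p)\le\alpha^{-1}J^{-2}G^{-(m+2)}\le\alpha^{-1}r^{-m(m+1)}$.
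\end{proof}

Together with Lemma~\ref{lem:large}, this yields one formula for all families of effects.

\begin{theorem}\label{thm:2}
At the typical margins \eqref{eq:typ},
\[
\frac{\log\{1/\beta(p)\}}{(m+1)\log M}\longrightarrow1\quad\text{in probability as }K\to\infty .
\]
The convergence is uniform over $p^0\in[3\delta,1-3\delta]^J$ and over all families of $m$ factorial effects with $2\le m\le J-1$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/10)$. We show that the ratio is $1+O(\epsilon)$ with probability tending to one, where the implied constant is absolute.

If $m<J^\epsilon$, then \eqref{eq:M} and \eqref{eq:M2} give $\log M=\{1+O(\epsilon)\}\,m\log J$. The claim follows from Theorem~\ref{thm:1}(ii) with $\alpha=J^{-\epsilon}$.

Now let $m\ge J^\epsilon$. By \eqref{eq:hoef}, \eqref{eq:normals} and \eqref{eq:lower} with $\alpha=1/J$, we have $\beta(p)\ge M^{-m}J^{-O(m)}$ with probability tending to one. By \eqref{eq:M}, $J^{O(m)}\le M^{O(K)}=M^{o(m)}$, which gives the required lower bound. For the upper bound, partition $[-1/2,1/2]^m$ into cubes of side $J^{-3}$ and condition on the cube containing $\theta$. Let $\bar p$ be the margins at its center. By \eqref{eq:hoef}, $\bar p\in[2\delta,1-2\delta]^J$ with probability tending to one, and then Lemma~\ref{lem:large} applies to the conditional distribution.
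\end{proof}

We record three special cases. First, both exponents in Theorem~\ref{thm:1} equal $2$ when $m=1$, in agreement with \eqref{eq:Lu}, whose maximum is $4^{-K}$. A second effect already lowers the gain to order $16^{-K}$ at the best margins and $64^{-K}$ at typical ones. Second, for the $K$ main effects, $\log_2M\sim K^2$, so typically $\beta(p)=2^{-(1+o(1))K^3}$. Third, for all $J-1$ effects, only the all-zero and all-one outcome vectors have the same effects. Then $M=2^J-1$, and typically
\[
\beta(p)=2^{-(1+o(1))4^K}.
\]

The obstruction is already visible in the smallest design.

\begin{example}
Consider the two main effects of a $2^2$ design, with treatment combinations ordered as $(-1,-1)$, $(-1,1)$, $(1,-1)$, $(1,1)$, and let $p=(1/4,1/2,1/2,3/4)'$. Both effects equal $1/4$, so \eqref{eq:Lu} takes its maximum value $1/16$ for each. The following populations of four units have these margins.
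\begin{itemize}
\item Case 1: the outcome vectors are $(0,0,0,0)$, $(0,0,0,1)$, $(0,1,1,1)$ and $(1,1,1,1)$. Every unit has $\tau_{i1}-\tau_{i2}=0$.
\item Case 2: the outcome vectors are $(0,0,1,1)$, $(0,0,1,1)$, $(0,1,0,0)$ and $(1,1,0,1)$. Every unit has $\tau_{i1}+3\tau_{i2}=1$.
\end{itemize}
A correction must annihilate both $(1,-1)'$ and $(1,3)'$, so $\beta(p)=0$. In particular, subtracting the two scalar corrections from the diagonal of $\widehat\Cov_{\rm Ney}$ is not conservative.
\end{example}

\section{Concluding remarks}\label{sec:end}

We have determined how much the margins of binary potential outcomes can improve the Neymanian covariance matrix. By Lemma~\ref{lem:low}(a), a strict improvement in every direction is available at almost all margins. By Theorems~\ref{thm:1} and~\ref{thm:2}, once two or more effects of a large design are studied together, the best improvement is far smaller than the corrections for single effects.

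These conclusions concern positive semidefinite corrections that, like \eqref{eq:Lu}, depend on the margins alone, and they assume margins bounded away from zero and one. They do not rule out gains from non-ellipsoidal regions, from adjusted critical values, or from estimators that increase the variance in some directions. Our constants are not intended for numerical use in small designs.

Two questions remain. First, Theorem~\ref{thm:1}(i) gives the exponent at the most favorable margins only when $m=J^{o(1)}$, and we do not know it for the family of all effects. Second, a correction could be allowed to depend on $N$ and be required to hold only for populations of exactly that size. Its analysis would need an integer version of Lemma~\ref{lem:abs} and of \eqref{eq:hull}.

\end{document}
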